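\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\dist}{\boldsymbol{\mu}}
\newcommand{\emp}{\widehat{\dist}_m}
\newcommand{\err}{\left\Vert\emp-\dist\right\Vert_{\mathsf{TV}}}
\newcommand{\Ph}{\Phi_m(\emp)}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the half-norm bounds\\ for learning discrete distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Kontorovich and Wolfer showed that, on any countable alphabet, the total variation error of the empirical measure is controlled from above and below by the half-norm of that measure. We give a short proof of both bounds, with better constants. The argument treats one symbol at a time: it compares the mean absolute deviation of the symbol's count with the mean of the count's square root, using low moments and H\"older's inequality. Each high-probability bound then takes one application of McDiarmid's inequality. Rademacher complexity, symmetrization and Khintchine's inequality are not needed.
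\end{abstract}

\section{Introduction}

Let $\emp$ be the empirical measure of $m$ independent draws from an unknown distribution $\dist$ on a countable set. Its total variation (TV) error tends to zero, but at no rate that is uniform in $\dist$. One would therefore like to read the size of the error off the sample. The main result of \citet[Theorems~2.1 and~2.2]{ckw} is that the statistic
\[
\Ph:=\frac1{\sqrt m}\sum_{i}\sqrt{\emp(i)}
\]
makes this possible. For every $\dist$, $m\ge1$ and $\delta\in(0,1)$, they prove that $\E\err\le\E\Ph$, and that each of the inequalities
\begin{align}
\err&\le\Ph+3\sqrt{\frac{\log(2/\delta)}{2m}},\label{eq:old-ub}\\
\err&\ge\frac1{4\sqrt2}\Ph-3\sqrt{\frac{\log(2/\delta)}{m}}\label{eq:old-lb}
\end{align}
fails with probability at most $\delta$.

Their proof views the error as the supremum of an empirical process indexed by all subsets of the alphabet. Two general theorems compare this supremum with a Rademacher complexity, one by symmetrization \citep[Theorem~3.3]{mohri} and the other by desymmetrization \citep[Proposition~4.12]{wainwright}. The empirical Rademacher complexity is then decomposed into random walks, which are estimated by Khintchine's inequality with its optimal constants \citep{haagerup}.

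\paragraph{Our contributions.}
We prove all three statements, with improved constants in \eqref{eq:old-ub} and \eqref{eq:old-lb}, by comparing the error with $\Ph$ directly. Both are sums over symbols, and the comparison reduces to a fact about one variable $N\sim\Bin(m,p)$:
\begin{equation}\label{eq:core}
\frac{1-p}{2}\,\E\sqrt N\;\le\;\E|N-mp|\;\le\;2\,\E\sqrt N .
\end{equation}
The two sides come from the same instance of H\"older's inequality, applied to $\sqrt N$ for the upper bound and to $N-mp$ for the lower bound. These few lines replace both general theorems, the Rademacher computation and Khintchine's inequality. The only tool kept from the original route is McDiarmid's inequality, which we use once per bound, with no union bound. The minimax results of \citet{ckw} are separate statements and are not treated here.

\paragraph{Definitions, notation and setting.}
The alphabet is $\N=\{1,2,\dots\}$, and $\Delta_\N$ is the set of probability distributions on it. Logarithms are natural, and $x_+:=\max\{x,0\}$. Given an iid sample $\X=(X_1,\dots,X_m)$ from $\dist\in\Delta_\N$, let $N_i$ count the occurrences of the symbol $i$. Then $N_i\sim\Bin(m,\dist(i))$ and $\emp(i)=N_i/m$. In terms of the counts,
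\begin{equation}\label{eq:counts}
\err=\frac1{2m}\sum_{i\in\N}|N_i-m\dist(i)|,
\qquad
\Ph=\frac1m\sum_{i\in\N}\sqrt{N_i}.
\end{equation}
Both quantities lie in $[0,1]$. Their summands are nonnegative, so expectations may be taken term by term. The \emph{half-norm} of the title is $\Vert\emp\Vert_{1/2}=m\,\Ph^2$.

\paragraph{Related work.}
The work closest in method is that of \citet{bk}, who estimate the expected TV error by summing bounds on the binomial mean absolute deviation; see also \citet{hjw}. Their estimates are expressed through the unobservable quantity
\[
\Lambda_m(\dist)=\sum_{i:\,\dist(i)<1/m}\dist(i)+\frac1{2\sqrt m}\sum_{i:\,\dist(i)\ge1/m}\sqrt{\dist(i)}.
\]
We adopt their symbol-by-symbol approach but avoid $\Lambda_m$, since passing through it loses constants. Indeed, $\Lambda_m(\dist)=1>\E\Ph$ when $\dist$ is uniform on $d>m\ge2$ symbols. In the other direction, their lower bound combined with the estimate $\E\Ph\le2\Lambda_m(\dist)$ of \citet[Theorem~2.3]{ckw} gives the coefficient $1/8$, short of the one in \eqref{eq:old-lb}. The observation $\E\sqrt N\le\min\{\E N,\sqrt{\E N}\}$, which we use below, appears in the proof of that theorem.

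Our individual devices are classical. Bounding a first absolute moment from below by the second and fourth moments goes back to \citet{littlewood}. It is the usual elementary route to Khintchine's inequality with a non-optimal constant, and is known as the fourth moment method \citep{berger}; \citet{kontorovich} recently used it for the TV distance between product measures. Here it is applied to the counts themselves. The shift in the proof of Lemma~\ref{lem:ub} is of the kind used to prove Cantelli's inequality, and optimal mean--variance bounds for such one-sided expectations are due to \citet{scarf}. Inequality \eqref{eq:core} may be viewed as a Bernoulli variant of the $L_1$ inequality of \citet{mz}, with an uncentered square function.

Empirical bounds have since been obtained for the $\ell_\infty$ loss \citep{kp,ckl}. We are not aware of an earlier simplification of the proof of \eqref{eq:old-ub} and \eqref{eq:old-lb}.

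\section{Main results}

We begin with the upper bound.

\begin{theorem}\label{thm:ub}
Let $m\in\N$, $\dist\in\Delta_\N$ and $\delta\in(0,1)$. Then
\[
\E\err\le\E\Ph,
\]
and, with probability at least $1-\delta$,
\[
\err\le\Ph+2\sqrt{\frac{\log(1/\delta)}{2m}}.
\]
\end{theorem}

This implies \eqref{eq:old-ub}. The coefficient $1$ of $\Ph$ cannot be lowered: if $\dist$ is uniform on $m^2$ symbols, then every sample has $\err\ge1-1/m$ and $\Ph\le1$. The lower bound reads as follows.

\begin{theorem}\label{thm:lb}
Let $m\in\N$, $\dist\in\Delta_\N$ and $\delta\in(0,1)$. Then
\[
\E\err\ge\frac14\,\E\Ph-\frac1{4\sqrt m},
\]
and, with probability at least $1-\delta$,
\[
\err\ge\frac14\,\Ph-\sqrt{\frac{2\log(2/\delta)}{m}}.
\]
\end{theorem}

Since $\frac14>\frac1{4\sqrt2}$ and $\sqrt2<3$, this implies \eqref{eq:old-lb}. The bound in expectation is an equality when $\dist$ is a point mass.

\section{Proofs}

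We use two standard inequalities. The first is H\"older's: applied to $Z^2=|Z|^{2/3}|Z|^{4/3}$ with exponents $3/2$ and $3$, it gives $(\E Z^2)^3\le(\E|Z|)^2\,\E Z^4$. Hence, for a real random variable $Z$ and numbers $a,b\ge0$,
\begin{equation}\label{eq:holder}
\E Z^2=a,\quad \E Z^4\le a+ba^2
\qquad\Longrightarrow\qquad
\E|Z|\ge\frac{a}{\sqrt{1+ba}}.
\end{equation}

The second is the bounded differences inequality of \citet{mcdiarmid}. Suppose that $X_1,\dots,X_m$ are independent and that changing one argument of $F\colon\N^m\to\R$ changes its value by at most $c/m$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:mcd}
F(\X)\le\E F(\X)+c\sqrt{\frac{\log(1/\delta)}{2m}}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ub}}\label{sec:ub}

\begin{lemma}\label{lem:ub}
If a random variable $N\ge0$ has mean $\lambda<\infty$ and variance at most $\lambda$, then
\[
\frac12\,\E|N-\lambda|\;\le\;\frac{\lambda}{\sqrt{1+\lambda}}\;\le\;\E\sqrt N.
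\]
\end{lemma}

\begin{proof}
Since $\E N^2\le\lambda+\lambda^2$, the second inequality is \eqref{eq:holder} for $Z=\sqrt N$. For the first, $N\ge0$ gives $\lambda-N\le\frac{\lambda}{1+\lambda}(1+\lambda-N)$. Using that $\lambda-N$ has mean zero, and then Cauchy--Schwarz,
\[
\frac12\,\E|N-\lambda|
=\E(\lambda-N)_+
\le\frac{\lambda}{1+\lambda}\,\E|1+\lambda-N|
\le\frac{\lambda}{1+\lambda}\sqrt{1+\Var N}
\le\frac{\lambda}{\sqrt{1+\lambda}}.\qedhere
\]
\end{proof}

The variance of a binomial variable is at most its mean, so the lemma applies to every $N_i$. Summing over $i$ in \eqref{eq:counts} gives $\E\err\le\E\Ph$.

Changing one sample point lowers one count by $1$ and raises another by $1$. By \eqref{eq:counts}, this changes $\err$ by at most $1/m$. It also changes $\Ph$ by at most $1/m$, because the two affected square roots move in opposite directions, each by at most $1$. Thus $F=\err-\Ph$ satisfies \eqref{eq:mcd} with $c=2$. As $\E F\le0$, the high-probability bound follows. \qed

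\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{lemma}\label{lem:lb}
If $N\sim\Bin(m,p)$, then $\E|N-mp|\ge\frac{1-p}{2}\,\E\sqrt N$.
\end{lemma}

\begin{proof}
Put $\lambda=mp$ and $v=\Var N=(1-p)\lambda$. The variable $Z=N-\lambda$ is a sum of $m$ independent copies of a centered variable $Y$ with $|Y|\le1$, so
\[
\E Z^4=m\,\E Y^4+3m(m-1)(\E Y^2)^2\le v+3v^2.
\]
By \eqref{eq:holder} and the bound $1+3v\le4\max\{1,\lambda\}$,
\[
\E|N-\lambda|\;\ge\;\frac{v}{\sqrt{1+3v}}\;\ge\;\frac{1-p}{2}\min\{\lambda,\sqrt\lambda\}.
\]
Finally, $\E\sqrt N\le\lambda$ because $\sqrt n\le n$ for integers $n\ge0$, and $\E\sqrt N\le\sqrt\lambda$ by Cauchy--Schwarz.
\end{proof}

Since $N_i\le m$, the lemma yields
\[
\E\sqrt{N_i}\le2\,\E|N_i-m\dist(i)|+\dist(i)\sqrt m .
\]
Summing over $i$ and dividing by $m$, we get $\E\Ph\le4\,\E\err+1/\sqrt m$, which is the bound in expectation.

By the difference bounds of Section~\ref{sec:ub}, $F=\frac14\Ph-\err$ satisfies \eqref{eq:mcd} with $c=5/4$. Hence, with probability at least $1-\delta$,
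\[
\frac14\Ph-\err
\;\le\;\frac1{4\sqrt m}+\frac54\sqrt{\frac{\log(1/\delta)}{2m}}
\;\le\;\Bigl(\frac14+\frac58\Bigr)\sqrt{\frac{2\log(2/\delta)}{m}},
\]
where the last step uses $2\log(2/\delta)>1$. Since $\frac14+\frac58<1$, the theorem follows. \qed

\begin{remark}
In the bounds in expectation, independence served only to compute moments of the counts. The first inequality of Theorem~\ref{thm:ub} therefore holds for pairwise independent draws from $\dist$, and the first inequality of Theorem~\ref{thm:lb} for $4$-wise independent draws.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Berend and Kontorovich(2013)]{bk}
D.~Berend and A.~Kontorovich.
A sharp estimate of the binomial mean absolute deviation with applications.
\emph{Statistics \& Probability Letters}, 83(4):1254--1259, 2013.

\bibitem[Berger(1997)]{berger}
B.~Berger.
The fourth moment method.
\emph{SIAM Journal on Computing}, 26(4):1188--1207, 1997.

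\bibitem[Cohen et~al.(2020)]{ckw}
D.~Cohen, A.~Kontorovich, and G.~Wolfer.
Learning discrete distributions with infinite support.
In \emph{Advances in Neural Information Processing Systems 33}, 2020. arXiv:2004.12680.

\bibitem[Cohen et~al.(2026)]{ckl}
D.~Cohen, A.~Kontorovich, and Y.~Livshitz.
Improved distribution estimation in $\ell_\infty$.
arXiv:2605.30509, 2026.

\bibitem[Haagerup(1981)]{haagerup}
U.~Haagerup.
The best constants in the Khintchine inequality.
\emph{Studia Mathematica}, 70(3):231--283, 1981.

\bibitem[Han et~al.(2015)]{hjw}
Y.~Han, J.~Jiao, and T.~Weissman.
Minimax estimation of discrete distributions under $\ell_1$ loss.
\emph{IEEE Transactions on Information Theory}, 61(11):6343--6354, 2015.

\bibitem[Kontorovich(2026)]{kontorovich}
A.~Kontorovich.
A homogenization principle for total variation.
arXiv:2604.03882, 2026.

\bibitem[Kontorovich and Painsky(2025)]{kp}
A.~Kontorovich and A.~Painsky.
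Distribution estimation under the infinity norm.
\emph{Journal of Machine Learning Research}, 26(162):1--30, 2025.

\bibitem[Littlewood(1930)]{littlewood}
J.~E. Littlewood.
On bounded bilinear forms in an infinite number of variables.
\emph{Quarterly Journal of Mathematics}, 1:164--174, 1930.

\bibitem[Marcinkiewicz and Zygmund(1937)]{mz}
J.~Marcinkiewicz and A.~Zygmund.
Sur les fonctions ind\'ependantes.
\emph{Fundamenta Mathematicae}, 29:60--90, 1937.

\bibitem[McDiarmid(1989)]{mcdiarmid}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Mohri et~al.(2012)]{mohri}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar.
\emph{Foundations of Machine Learning}.
MIT Press, 2012.

\bibitem[Scarf(1958)]{scarf}
H.~Scarf.
A min-max solution of an inventory problem.
In \emph{Studies in the Mathematical Theory of Inventory and Production}, pages 201--209. Stanford University Press, 1958.

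\bibitem[Wainwright(2019)]{wainwright}
M.~J. Wainwright.
\emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}.
Cambridge University Press, 2019.

\end{thebibliography}

\end{document}
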